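\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{cite}

\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem]{observation}

\newcommand{\cm}{\operatorname{cm}}
\newcommand{\cvm}{\operatorname{cvm}}
\newcommand{\DP}{\operatorname{DP}}

\title{Single-move labeled token routing on trees of bounded candidate
multiplicity: a short proof of tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{Single-Move Labeled Token Routing}, tokens on a graph must be sent
to compatible targets one at a time, each in a single move along a path that
holds no other token. The main algorithmic result of Bousquet, El Sabeh,
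Mouawad, and Nishimura~\cite{BEMN} is that on trees the problem can be solved
in time $2^{\mathcal{O}(\Delta\cdot\cm^2)}\cdot|I|^{\mathcal{O}(1)}$, and also
in time $2^{\mathcal{O}(\cvm^2)}\cdot|I|^{\mathcal{O}(1)}$. Here $|I|$ is the
input size, $\Delta$ is the maximum degree, and $\cm$ and $\cvm$ are the
largest numbers of compatible source-target pairs whose paths share an edge
and a vertex, respectively.

We give a short, self-contained proof of both bounds. Instead of computing
which precedences a subtree forces, we record the order in which moves cross
an edge. Two sequences of moves that agree on this order can be spliced at
that edge, which yields a one-line recurrence. The resulting algorithm for
trees runs in time
$(\cm+1)^{\min\{\Delta\cdot\cm,\,2\cvm\}}\cdot|I|^{\mathcal{O}(1)}$, so it also
improves both bounds.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Before an array of neutral atoms can serve as a quantum simulator, its atoms
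have to be carried from the traps in which they were loaded to the traps in
which they are needed. An atom can travel only through empty traps, and every
trip risks losing it. One would therefore like to finish with one trip per
atom.

\smallskip
\noindent\textbf{Tokens with labels.}
If the array holds several species, not every atom suits every destination.
Bousquet, El Sabeh, Mouawad, and Nishimura~\cite{BEMN} model this situation by
\textsc{Single-Move Labeled Token Routing}. Atoms become tokens on a graph,
and labels specify which sources may be paired with which targets. On a tree
the pairing determines the routes, yet choosing the pairing and the order of
the moves remains \textsf{NP}-hard. Their main algorithmic result is that, on
trees, the problem is fixed-parameter tractable in the largest number of
compatible pairs whose paths meet at a vertex, and also in the corresponding
number for edges together with the maximum degree.

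We reprove this result from two elementary facts. A sequence of moves is a
solution as soon as it looks correct from every single vertex. Moreover, two
sequences that look the same from an edge of the tree can be cut at that edge
and recombined.

Section~\ref{sec:related} reviews earlier work, including the origins of the
ideas we use. Section~\ref{sec:contributions} states the result and compares
the two proofs. Definitions are in Section~\ref{sec:prelim}, the proof is in
Section~\ref{sec:proof}, and two questions are raised in
Section~\ref{sec:conclusion}.

\section{Related work}
\label{sec:related}

C\u{a}linescu, Dumitrescu, and Pach~\cite{CDP} showed that one move per token
always suffices for interchangeable tokens on a connected graph. If each token
has a prescribed target, the problem is \textsf{NP}-complete on grid
graphs~\cite{GHN}. If the routes are prescribed as well, only the order
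remains to be found, and topological sorting finds it~\cite{Buckley,Coins}.
With general labels, \textsf{NP}-completeness holds for trees with
$\Delta\le3$~\cite{Geft,BEMN} and for trees with
$\cm\le8$~\cite[Theorem~5]{BEMN}. Thus neither of these two parameters
suffices alone, unless $\textsf{P}=\textsf{NP}$. The only earlier proof we know
of the tractability result is the one in~\cite{BEMN}.

The technique we apply is classical. Our splicing lemma is the cut-and-paste
argument for crossing sequences, which goes back to Hennie's work on one-tape
Turing machines~\cite{Hennie}. Factored planning likewise assembles a plan
from local plans that agree on their shared actions~\cite{AE,BD,FJHT}. In
reconfiguration, Abdul Sater, Mouawad, and Najem~\cite[Section~3.2]{AMN}
recently merged lists of moves in this way to slide independent sets on trees.

The closest algorithm is that of Bonamy et al.~\cite{Bonamy} for
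\textsc{Directed Feedback Vertex Set} on digraphs of treewidth $t$. It runs in
time $2^{\mathcal{O}(t\log t)}\cdot n^{\mathcal{O}(1)}$ by storing the
restriction of a topological order to a bag, rather than a reachability
relation. Dabrowski et al.~\cite{DJOO} develop the same principle for
constraint satisfaction. In our problem, the analogue of a bag is the set of
pairs whose paths contain a given vertex. This set can have
$2^{\Omega(\Delta\log\Delta)}$ orderings even when $\cm$ is constant, too many
for the bound $2^{\mathcal{O}(\Delta\cdot\cm^2)}$. We therefore enumerate
orders only at edges, and reconcile them at a vertex by topological sorting.

\section{Our contributions}
\label{sec:contributions}

We prove one bound that covers both parameterizations. The notation is defined
in Section~\ref{sec:prelim}. The labels are arbitrary, and a vertex may be both
a source and a target.

\begin{restatable}{theorem}{mainTheorem}
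\label{thm:main}
Given an instance $I$ of \textsc{Single-Move Labeled Token Routing} on a tree
of maximum degree $\Delta$, one can find a solution, or determine that there is
none, in time
\[
(\cm(I)+1)^{\min\{\Delta\cdot\cm(I),\;2\cvm(I)\}}\cdot|I|^{\mathcal{O}(1)}.
\]
\end{restatable}

Since $\cm(I)+1\le2^{\cm(I)}$ and $\cm(I)\le\cvm(I)$, the first factor is at
most $2^{\Delta\cdot\cm(I)^2}$ and at most $2^{2\cvm(I)^2}$. We thus recover
the result of Bousquet et al.\ in full.

\begin{corollary}[Theorems 8 and 9 of~\cite{BEMN}]
\label{cor:original}
On trees, \textsc{Single-Move Labeled Token Routing} is solvable in time
$2^{\mathcal{O}(\Delta\cdot\cm(I)^2)}\cdot|I|^{\mathcal{O}(1)}$ and in time
$2^{\mathcal{O}(\cvm(I)^2)}\cdot|I|^{\mathcal{O}(1)}$. In particular, on trees
it is fixed-parameter tractable in $\Delta+\cm(I)$ and in $\cvm(I)$.
\end{corollary}

Both proofs use dynamic programming from the leaves up, with an acyclicity test
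at each vertex, and we count the pairs around a vertex as in~\cite{BEMN}. The
difference lies in what is stored. A state in~\cite{BEMN} is a partial matching
together with a partial order, which must equal the reachability relation of a
precedence digraph built inside the subtree. Maintaining it takes a four-part
invariant, four initialization cases, and a two-way induction showing that
matchings combine and that cycles and reachability survive when subtrees are
replaced by their partial orders.

Our state is the sequence of moves across one edge. Nothing has to be deduced
about the precedences inside a subtree, so the global precedence digraph and
the reachability argument disappear. One local condition enforces both the
matching and the order, and one recurrence handles all vertices, leaves
included. The better running time is a by-product: there are fewer sequences
than partial orders. The proof uses no result from the papers cited above.

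\section{Preliminaries}
\label{sec:prelim}

\subsection{Instances and solutions}

We need the problem only on trees. An \emph{instance} $I=(G,S,T,L)$ has a tree
$G$, sets $S,T\subseteq V(G)$ of \emph{sources} and \emph{targets} with
$|S|=|T|$, and a labeling $L$ that gives a set $L_S(s)$ to each source $s$ and
a set $L_T(t)$ to each target $t$. Its encoding length is $|I|$. A pair
$q=(s,t)\in S\times T$ is \emph{compatible} if
$L_S(s)\cap L_T(t)\ne\emptyset$. Its \emph{path} $P_q$ is the $s$-$t$ path in
$G$, which is a single vertex if $s=t$.

One token starts on each source. A \emph{solution} is a sequence of compatible
pairs with the following two properties.
\begin{enumerate}
\item[(M)] Each vertex of $S$ is the source of exactly one pair, and each
vertex of $T$ is the target of exactly one pair.
\item[(O)] The path of each pair contains neither the source of a later pair
nor the target of an earlier pair.
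\end{enumerate}
Property~(O) says that, when the moves are made in the given order, no token
finds another one on its path. The definition in~\cite{BEMN} requires this only
at the vertices after the first one on the path. The two are equivalent,
because moves of that kind never place two tokens on one vertex.
\textsc{Single-Move Labeled Token Routing} asks whether a solution exists.

\subsection{Multiplicities and logs}

For a vertex or an edge $x$ of $G$, let $C(x)$ be the set of compatible pairs
whose paths contain $x$. The \emph{candidate edge multiplicity} and the
\emph{candidate vertex multiplicity} are
\[
\cm(I)=\max_{e\in E(G)}|C(e)|
\qquad\text{and}\qquad
\cvm(I)=\max_{v\in V(G)}|C(v)|,
\]
with $\cm(I)=0$ if $G$ has no edge. If $e$ is incident with $v$, then
$C(e)\subseteq C(v)$, so $\cm(I)\le\cvm(I)$.

A \emph{schedule} is any sequence of distinct compatible pairs. The \emph{log}
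of a schedule $\sigma$ at $x$, written $\sigma|x$, is the subsequence formed by
its pairs in $C(x)$. Note that the log at a vertex determines the logs at all
incident edges.

\section{Bounded candidate multiplicity on trees}
\label{sec:proof}

We first establish the two facts announced in the introduction and then derive
the algorithm.

\subsection{Checking and splicing schedules}

Call a schedule $\sigma$ \emph{valid at} a vertex $v$ if both of the following
hold:
\begin{itemize}
\item if $v\in S$, then exactly one pair of $\sigma|v$ has source $v$, and it
comes first in $\sigma|v$;
\item if $v\in T$, then exactly one pair of $\sigma|v$ has target $v$, and it
comes last in $\sigma|v$.
\end{itemize}
Validity at $v$ depends only on the log at $v$.

\begin{observation}
\label{obs:local}
The solutions are precisely the schedules that are valid at every vertex.
\end{observation}

\begin{proof}
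Every pair with source or target $v$ lies in $C(v)$. Hence, the ``exactly one''
requirements, taken over all $v$, amount to~(M). Given~(M), the pair with
source $v$ comes first in the log at $v$ if and only if no earlier path
contains $v$. Similarly, the pair with target $v$ comes last if and only if no
later path contains $v$. Taken over all $v$, this is~(O).
\end{proof}

\begin{lemma}[Splicing]
\label{lem:splice}
Let $e$ be an edge of $G$, and let $U$ and $W$ be the vertex sets of the two
components of $G-e$. If schedules $\alpha$ and $\beta$ satisfy
$\alpha|e=\beta|e$, then some schedule has the same log as $\alpha$ at every
vertex of $U$ and the same log as $\beta$ at every vertex of $W$.
\end{lemma}

\begin{proof}
A path that avoids $e$ lies inside $U$ or inside $W$. Delete from $\alpha$ the
pairs whose paths lie inside $W$, and from $\beta$ those whose paths lie inside
$U$. This changes none of the logs in the statement. If $q_1\cdots q_m$ is the
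common log at $e$, we can now write
\[
\alpha=\alpha_0\,q_1\,\alpha_1\cdots q_m\,\alpha_m
\qquad\text{and}\qquad
\beta=\beta_0\,q_1\,\beta_1\cdots q_m\,\beta_m,
\]
where the paths of each block $\alpha_i$ lie inside $U$ and those of each block
$\beta_i$ lie inside $W$. The sequence
\[
\alpha_0\beta_0\;q_1\;\alpha_1\beta_1\;\cdots\;q_m\;\alpha_m\beta_m
\]
repeats no pair. It has the required logs, since the blocks $\beta_i$ contribute
nothing at a vertex of $U$ and the blocks $\alpha_i$ contribute nothing at a
vertex of $W$.
\end{proof}

\subsection{The algorithm}

\noindent\textbf{The table.}
Choose a root $r$. Let $G_v$ be the subtree formed by $v$ and its descendants,
and let $e_v$ be the edge from $v$ to its parent. For the root, let $e_r$ be a
dummy edge incident with $r$, with $C(e_r)=\emptyset$. Define
\[
\DP[v]=\{\,\sigma|e_v : \sigma\text{ is a schedule that is valid at every
vertex of }G_v\,\}.
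\]
By Observation~\ref{obs:local}, a solution exists if and only if
$\DP[r]\ne\emptyset$.

\begin{lemma}
\label{lem:recurrence}
For every vertex $v$,
\[
\DP[v]=\{\,\sigma|e_v : \sigma\text{ is valid at }v\text{, and }
\sigma|e_u\in\DP[u]\text{ for every child }u\text{ of }v\,\}.
\]
\end{lemma}

\begin{proof}
A schedule that is valid throughout $G_v$ is valid at $v$ and throughout $G_u$
for each child $u$. This gives the inclusion $\subseteq$.

Conversely, let $\sigma$ be as on the right-hand side, and take the children
$u$ of $v$ one at a time. Since $\sigma|e_u\in\DP[u]$, some schedule $\alpha$
with $\alpha|e_u=\sigma|e_u$ is valid throughout $G_u$. By
Lemma~\ref{lem:splice}, we can replace $\sigma$ by a schedule that has the logs
of $\alpha$ at the vertices of $G_u$ and the logs of $\sigma$ at all other
vertices. This makes $\sigma$ valid throughout $G_u$ and preserves its validity
elsewhere. It also preserves the log at $v$, and hence the logs at all edges
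incident with $v$. After the last child, $\sigma$ is valid throughout $G_v$,
and $\sigma|e_v$ is unchanged.
\end{proof}

\smallskip
\noindent\textbf{Evaluating the recurrence.}
We enumerate the logs at the edges incident with $v$ and test each combination
as follows.

\begin{lemma}
\label{lem:test}
Given a vertex $v$ and, for each edge $e$ incident with $v$, a sequence
$\tau_e$ of distinct pairs of $C(e)$, one can find in polynomial time a
schedule $\sigma$ that is valid at $v$ and has $\sigma|e=\tau_e$ for all these
edges, or determine that there is none.
\end{lemma}

\begin{proof}
As $\sigma$ can be replaced by $\sigma|v$, we may look for $\sigma$ within
$C(v)$. The path of every pair of $C(v)$ other than $(v,v)$ uses an edge
incident with $v$. So the set $Y$ of pairs of $\sigma$ must consist of the
pairs occurring in the sequences $\tau_e$, possibly together with $(v,v)$ if
that pair is compatible. We try each of these at most two sets.

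Discard $Y$ unless it meets the ``exactly one'' requirements at $v$ and, for
each $e$, the set $Y\cap C(e)$ is the set of pairs of $\tau_e$. Every remaining
requirement says that one given pair of $Y$ precedes another: each $\tau_e$
must appear in order, a pair with source $v$ must precede all others, and a
pair with target $v$ must follow all others. Topological sorting finds such an
ordering of $Y$ if there is one.
\end{proof}

\mainTheorem*

\begin{proof}
Compute the sets $C(x)$ in polynomial time, and then compute the sets $\DP[v]$,
children before parents. At $v$, go through all sequences $\tau_{e_v}$ of
distinct pairs of $C(e_v)$. Put $\tau_{e_v}$ into $\DP[v]$ if the test of
Lemma~\ref{lem:test} succeeds for some choice of one $\tau_{e_u}\in\DP[u]$ per
child $u$ (at a leaf, the empty choice). This is correct by
Lemma~\ref{lem:recurrence}. The proof of that lemma also builds a witnessing
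schedule for the new entry, in polynomial time, from those of the chosen child
entries. We store one witness per entry; a witness at the root is a solution.

A sequence of distinct pairs of $C(e)$ is specified by giving each pair of
$C(e)$ its position, or $0$ if it is absent. These sequences can thus be listed
by trying at most $(\cm(I)+1)^{|C(e)|}$ assignments. Consequently, the time
spent at $v$ is at most
\[
(\cm(I)+1)^{d_v}\cdot|I|^{\mathcal{O}(1)},
\qquad\text{where } d_v=\sum_{e\text{ incident with }v}|C(e)|.
\]
The sum has at most $\Delta$ nonzero terms, so $d_v\le\Delta\cdot\cm(I)$. It
counts only pairs of $C(v)$, and each at most twice, since a path uses at most
two edges at $v$. Hence, $d_v\le2\cvm(I)$ as well. Summing over the vertices
completes the proof.
\end{proof}

\section{Conclusion and open problems}
\label{sec:conclusion}

The two sides of an edge of a tree need to agree only on which moves cross that
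edge, and in which order. This fact gives both tree algorithms of~\cite{BEMN}
and lowers the dependence on the candidate vertex multiplicity from
$2^{\mathcal{O}(\cvm^2)}$ to $2^{\mathcal{O}(\cvm\log\cvm)}$. We have not
revisited the hardness results of that paper.

Is the logarithmic factor necessary? For \textsc{Directed Feedback Vertex Set}
parameterized by treewidth, the corresponding factor cannot be removed under
the Exponential Time Hypothesis~\cite{Bonamy}, but we prove no such bound here.
One may also ask how far logs extend when each token is allowed two moves. The
intermediate stop of a token is then a further choice, so the candidate
multiplicities no longer bound the number of possible moves across an edge.

\end{document}
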